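# Three Moments of a Bounded Option's Length Give Horizon-Free Value Loss, and Two Do Not

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

**High-level motivation:** A driver planning a shift does not know the distribution of every trip's duration, yet has to adapt as the shift runs out. Winder and Abel [1] ask for abstract planning of this kind, and observe that people manage it without geometric discounting. They propose that each option report its expected length $\kappa$, and assume that the variance of the length is small.

**Problem statement:** We determine how much value is lost when a planner knows only the first $m$ moments of each option's length. Options last at most $h$ steps, and each step pays a reward in $[-1,1]$. Rewards are weighted by any nonincreasing time preference in $[0,1]$ that vanishes from a horizon $H$ on, such as a deadline. The planner knows the exit probabilities exactly, along with the expected total reward and the $m$ moments for each exit. Its policy may read the clock. It competes with the best policy over options that knows everything.

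**Main result:** For $5\le h\le H$, the minimax loss is as follows, up to universal constants.

| Known about lengths | Loss |
|---|---|
| mean | $\sqrt{hH}$ |
| mean and variance | $h\log(2H/h)$ |
| three or more moments | $h$ |

With three moments, the loss over the entire task is a constant multiple of the most that one option can pay. The bound does not depend on the horizon or the number of states. It needs no mixing assumption, smoothness, or lower bound on variances. With two moments, no planner has such a guarantee for deadlines.

**Abstracting Time.** The closest earlier methods are these:

- *Multi-time models* [2, 3] are exact for one geometric discount.
- *Expected-length models* [1, 4] keep one moment, with value bounds under geometric discounting.
- *Robust routing* [5] optimizes against the worst travel-time laws consistent with given statistics.
- *Moment coupling* [6, 7] compares MDPs through two local moments, under smoothness assumptions.
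- *Smoothing and Taylor expansion* compares controlled random walks. For $n$ unit-size steps and Lipschitz payoffs, Krylov [8] bounds the value gap by $O(n^{1/3})$ with two matching moments and $O(n^{1/4})$ with three. More moments give smaller positive powers [9].
- *Regularity theory* gives Song's $O(\log n)$ bound [10] for a centered walk with a terminal payoff, variances bounded below, and no other state.

The last two methods compare the values of fully specified models. Here one policy must work for all length distributions with the given moments. We borrow Lindeberg's one-at-a-time replacement, and two ideas of Krylov: averaging a Bellman inequality over shifts [8], and committing to decisions over blocks [11].

## 2 The Multi-Time Model

States and options form finite sets. Running option $o$ in state $s$ leads to $s'$ with probability $P(s,o,s')$. Call $e=(s,o,s')$ the *outcome*. Given $e$, the length $k\in\{1,\dots,h\}$ and the $k$ rewards in $[-1,1]$ have a joint law that depends only on $e$. We call this an *option process*. Every finite MDP with such options defines one, and our examples become MDPs by inserting corridors of intermediate states.

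A *time preference* is a nonincreasing $w:\{0,1,\dots\}\to[0,1]$ with $w(u)=0$ for $u\ge H$. From a start state $s_0$, set
$$V^\pi=\mathbb E\sum_{u\ge0}w(u)r_u,\qquad V^*=\sup_\pi V^\pi,$$
where $u$ counts primitive steps. Policies choose among options, and may randomize and use the whole history.

The multi-time model stores $\mathcal T_\gamma(s,o,s')=P(s,o,s')\,\mathbb E[\gamma^k\mid e]$ and a discounted reward.

### 2.1 Shortcomings

1. One number per outcome works because $\gamma^{T+k}=\gamma^T\gamma^k$. For general $w$, the Bellman backup uses the whole law of $k$.
2. Replacing that law by one with the same moments creates an error in every backup. Adding up worst-case errors gives a power of the horizon.

## 3 Main Idea: Moment Models

**Definition 1** (Moment model). *The $m$-moment model of an option process consists of $P$, the expected undiscounted total reward $R(e)$, and $\mathbb E[k^j\mid e]$ for $1\le j\le m$.*

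**Definition 2** (Loss). *Let*
$$\mathrm{Loss}_m(h,H)=\sup_{\text{model},\,w,\,s_0}\ \inf_\pi\ \sup_M\ (V_M^*-V_M^\pi),$$
*where $M$ ranges over the option processes with that $m$-moment model and lengths at most $h$.*

Our planner substitutes smooth lengths with the given moments. It reads the clock only after enough variance has accumulated, and adds noise to each reading. To analyze it, we carry a heavy-tailed distribution of substitute clocks along with the true clock. The tail is heavy enough to absorb all the accumulated errors, yet has a finite first moment.

### 3.1 Theory Results

There are three groups of results.

1. **Tracking the clock:** Lemmas 3.1–3.4.
2. **Bounding value**
   - Lemma 3.5: the true optimum is not much above the substitute optimum.
   - Lemma 3.6: reading the substitute clock rarely costs little.
   - Lemma 3.7: the resulting plan works in the true process.
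   - Theorem 3.8: the upper bounds.
3. **Lower bounds:** Lemma 3.9 and Theorem 3.10.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\langle y\rangle=\sqrt{1+y^2}$.

### 3.2 Result: Shifting the Clock

Extend $w$ to the real line by $w(x)=w(\max\{0,\lfloor x\rfloor\})$. It is then a combination of steps $\mathbf 1\{x<\theta\}$ with nonnegative weights totaling at most one.

Through Section 3.4, divide times and rewards by $h$, and put $\bar H=H/h\ge1$. Let $\kappa,\tau,\varsigma$ be the mean, variance and third central moment of an outcome's length. Since lengths lie in $(0,1]$,
$$|R|\le\kappa\le1,\qquad \kappa^2+\tau\le\kappa,\qquad|\varsigma|\le\tau .$$
Only the first $n=H$ decisions matter. Decision $t$ is made at time $T_t$ and has outcome $e_t$. Put $A_t=\sum_{j<t}\kappa(e_j)$. The centered clock $X_t=T_t-A_t$ is a martingale.

We make two reductions. First, stop when $A_t$ reaches $2\bar H$. The stopped martingale has second moment at most $3\bar H$, so the probability of stopping with $T_t<\bar H$ is at most $3/\bar H$. Moving at that point to a zero-reward sink with deterministic lengths therefore changes each value by at most $3$. The planner can do this by recording $A_t$ in the state. So we may assume that, surely,
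$$\sum_t\tau(e_t)\le3\bar H.\tag{1}$$

Second, put $\bar V^\pi=\mathbb E\sum_{t<n}R(e_t)w(T_t)$. Then
$$|V^\pi-\bar V^\pi|\le\mathbb E\sum_t\big(w(T_t)-w(T_{t+1})\big)\le1,$$
so we may work with $\bar V$.

Call a real-valued clock $(T_t)$ *$D$-spread* if $\mathbb E\sum_t\kappa(e_t)\mathbf 1\{T_t\in I\}\le D(1+|I|)$ for every interval $I$.

**Lemma 3.1.**

*(a) Suppose that, given the past and $e_t$, the increment $T_{t+1}-T_t$ has mean $\kappa(e_t)$ and variance $\tau(e_t)$. Then the clock is $C$-spread, even if increments can be negative.*

*(b) Suppose the clock is $D$-spread. Let $\lambda_t$ be random signed measures of total mass one with $|\lambda_t|\{y:|y-T_t|\ge r\}\le\Lambda(r)$, where $\Lambda$ is deterministic and nonincreasing. Then*
$$\Big|\mathbb E\sum_tR(e_t)\Big(\int w\,d\lambda_t-w(T_t)\Big)\Big|\le4D\Big(\Lambda(0)+\int_0^\infty\Lambda\Big).$$

*Proof.* (a) For $\phi=\arctan$,
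$$|\phi(x+z)-\phi(x)-\phi'(x)z|\le15\phi'(x)z^2.$$
For $|z|\le\langle x\rangle/2$ this follows from Taylor's theorem and $|\phi''|\le\phi'$. Otherwise the left side is at most $\pi+\phi'(x)|z|$, while $\phi'(x)z^2\ge1/4$ and $|z|\ge1/2$.

Hence $\phi((T_t-\theta)/30)$ increases in conditional expectation by at least $\kappa(e_t)\phi'((T_t-\theta)/30)/60$. Its total increase is at most $\pi$. This proves the claim for the unit interval around $\theta$, and so for every interval.

(b) It suffices to take $w=\mathbf 1\{x<\theta\}$. Then $|\int w\,d\lambda_t-w(T_t)|\le\Lambda(|T_t-\theta|)$. Use $|R|\le\kappa$ and sum over unit intervals on both sides of $\theta$. ∎

### 3.3 Results: Tracking the Clock

Fix $m\in\{2,3\}$.

**Substitute lengths.** Let $Y(u)=W(u/2)+2(\Pi(u/8)-u/8)$, where $W$ is a Brownian motion and $\Pi$ is an independent unit-rate Poisson process. Then $Y(u)$ is centered, and its second and third moments both equal $u$. Let $Y^+$ and $Y^-$ be independent copies of $Y$ and $-Y$.

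For an outcome $e$, put $a(e)=(\tau+\varsigma)/2$ and $b(e)=(\tau-\varsigma)/2$, using $0$ in place of $\varsigma$ if $m=2$. The *substitute length* is $\kappa+Y^+(a(e))+Y^-(b(e))$. Let $\nu_e$ be its centered law, and $\mu_e$ the centered law of the true length. Their moments agree through order $m$.

For a string of outcomes with total variance $v$, let $\mu$ and $\nu$ be the convolutions of these laws. The $j$th cumulant of either is $O_j(v)$. Hence, for even $p\ge2$,
$$\int z^p\,d(\mu+\nu)\le C_p(v+v^{p/2}).\tag{2}$$

Write $g_{L,p}(y)=L^{-1}\langle y/L\rangle^{-p}$. Since $\langle y+z\rangle\le\sqrt2\langle y\rangle\langle z\rangle$, for $0\le p\le6$ and any signed measure $\lambda$,
$$g_{L,p}*|\lambda|\le Cg_{L,p}\int\langle z/L\rangle^p\,|\lambda|(dz).\tag{3}$$
The law $\nu$ is a Gaussian of variance $v/2$ convolved with a law obeying (2). So if $v\ge1$ and $v\le\ell^2\le3v$, it has a density $p_\nu$ with
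$$|p_\nu^{(j)}|\le C\ell^{-j}g_{\ell,6}\qquad(0\le j\le4).\tag{4}$$

**Lemma 3.2.** *If $L\ge1$ and $v\le L^2$, then $\nu-\mu$ is the $(m+1)$st distributional derivative of a signed measure $\eta$ with $\int\langle z/L\rangle^6|\eta|(dz)\le Cv$.*

*Proof.* For one outcome, Taylor's formula gives
$$\int f\,d(\nu_e-\mu_e)=\int(\nu_e-\mu_e)(dz)\int_0^z\frac{(z-u)^m}{m!}f^{(m+1)}(u)\,du .$$
This defines $\eta_e$, and by (2),
$$\int\langle u\rangle^6\,d|\eta_e|\le\int|z|^{m+1}\langle z\rangle^6\,d(\nu_e+\mu_e)\le C\tau(e).$$
For a string, replace $\mu_e$ by $\nu_e$ one outcome at a time. Each $\eta_e$ is then convolved with a probability law under which $\langle z/L\rangle^6$ has mean at most $C$. Sum over the outcomes. ∎

**Stages.** We group decisions into at most $n$ consecutive stages, padding with empty ones. Let $\mathcal G_i$ be the information at the start of stage $i$, including the centered clock $x_i$ at that moment. Let $\mathcal F_i$ add the stage's outcomes, but not their lengths or rewards. This string of outcomes determines $v_i,\mu_i,\nu_i$. We require that $v_i\le L^2$, where $L\ge1$, and that $x_{i+1}-x_i$ has law $\mu_i$ given $\mathcal F_i$.

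The *defect* of a sequence of $\mathcal G_i$-measurable signed measures $\rho_i$ is
$$\rho_i*\nu_i-\mathbb E[\rho_{i+1}\mid\mathcal F_i].$$
A sequence with zero defect evolves, on average, like the substitute clock. Let $K_L$ be the probability density proportional to $g_{L,5/2}$. The next lemma cancels a defect with a correction whose size does not grow with time.

**Lemma 3.3.** *Let $f_i$ be $\mathcal F_i$-measurable functions with $\int f_i=0$ and*
$$|f_i(y)|\le\varepsilon\,v_iL^{-2}g_{L,11/2}(y-x_i).$$
*Suppose either that the first three moments of every $f_i$ vanish, or that $\sum_iv_i\le L^2$. Then there are $\mathcal G_i$-measurable functions $u_i$ with $\int u_i=0$ such that, almost surely,*
$$\mathbb E[u_{i+1}\mid\mathcal F_i]=u_i*\nu_i+f_i,\qquad|u_i(y)|\le C\varepsilon K_L(y-x_i).$$

*Proof.* For $j<i$, put
$$f_{j,i}=f_j*\nu_{j+1}*\dots*\nu_{i-1},\qquad\ell_{j,i}^2=L^2+v_j+\dots+v_{i-1},$$
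and put $\ell_{j,j}=L$. Write $\ell$ for $\ell_{j,i}$.

*Step 1: old errors fade.* We claim that
$$|f_{j,i}(y)|\le C\varepsilon v_jL^{-2}(L/\ell)^4g_{\ell,3}(y-x_j).\tag{5}$$
Let $\nu=\nu_{j+1}*\dots*\nu_{i-1}$, with variance $v$. If $v\le L^2$, then $\ell^2\le3L^2$, and (5) follows from (2) and (3).

Otherwise (4) applies and the moments vanish. Translate and normalize so that $x_j=0$ and $|f_j|\le g_{L,11/2}$. Then
$$f_{j,i}(y)=\int f_j(z)\Big[p_\nu(y-z)-\sum_{r=0}^3p_\nu^{(r)}(y)\frac{(-z)^r}{r!}\Big]dz .$$
Let $d=\max\{\ell,|y|\}/2$. For $|z|\le d$, the bracket is at most $C(z/\ell)^4g_{\ell,3}(y)$ in absolute value. For $|z|>d$, its polynomial part has the same bound. Since $\int z^4|f_j|\le CL^4$, these contributions satisfy (5). The remaining one is at most
$$\sup_{|z|>d}|f_j(z)|\le L^4d^{-5}\le C(L/\ell)^4g_{\ell,3}(y).$$

*Step 2: downweight errors that the clock has left behind.* Put $\phi_{j,i}(x)=\langle(x-x_j)/(4\ell_{j,i})\rangle^{-3}$, and define
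$$Z_{j,j}=1,\qquad Z_{j,i+1}=Z_{j,i}\,\frac{\phi_{j,i+1}(x_{i+1})}{\mathbb E[\phi_{j,i+1}(x_{i+1})\mid\mathcal F_i]}.$$
Thus $\mathbb E[Z_{j,i+1}\mid\mathcal F_i]=Z_{j,i}$. We have $\phi_{j,i+1}\ge\phi_{j,i}$ and $(\log\phi_{j,i+1})''\ge-3/(16\ell_{j,i+1}^2)$. By Jensen's inequality, the denominator is therefore at least
$$\phi_{j,i}(x_i)\exp\big(-3v_i/(32\ell_{j,i+1}^2)\big).$$
The product telescopes. Since $\sum_{r=j}^{i-1}v_r/\ell_{j,r+1}^2\le\log(\ell^2/L^2)$, we get
$$Z_{j,i}\le C(\ell/L)^{1/4}\langle(x_i-x_j)/\ell\rangle^{-3}.\tag{6}$$

*Step 3: sum.* Set $u_i=\sum_{j<i}Z_{j,i}f_{j,i}$. This has mass zero and satisfies the recursion. By (5) and (6),
$$|Z_{j,i}f_{j,i}(y)|\le C\varepsilon v_jL^{-2}(L/\ell)^{15/4}g_{\ell,3}(y-x_i).$$
Also $g_{\ell,3}\le(\ell/L)^{3/2}g_{L,5/2}$. Therefore
$$\frac{|u_i(y)|}{K_L(y-x_i)}\le C\varepsilon\sum_{j<i}\frac{v_j}{L^2}\Big(\frac L{\ell_{j,i}}\Big)^{9/4}\le C\varepsilon\int_0^\infty(1+z)^{-9/8}dz\le C\varepsilon.\qquad∎$$

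We now define the tracking density $K$ and the target loss $\Gamma$. If $m=3$, put $K=K_L$ and $\Gamma=1$. If $m=2$, let $d\ge1$ be the least integer with $4^d\ge3\bar H$, and put
$$L_j=2^jL,\qquad K=\sum_{j=0}^{d-1}2^{-j-1}K_{L_j}+2^{-d}K_{L_d},\qquad\Gamma=\log(2\bar H).$$
In both cases $K$ is a probability density, $K_L\le2K$, and $\int|y|K\le CL\Gamma$.

**Lemma 3.4.** *For $G=K$, and also for $G=K_L$, there are $\mathcal G_i$-measurable $u_i$ of mass zero such that $G(\cdot-x_i)+u_i$ has zero defect and $|u_i|\le(C/L)K(\cdot-x_i)$.*

*Proof.* By Lemma 3.2, the defect of $G(\cdot-x_i)$ is $(G^{(m+1)}*\eta_i)(\cdot-x_i)$. Note that $|K_L^{(m+1)}|\le CL^{-3}g_{L,11/2}$.

*Case 1: $m=3$.* Integration by parts shows that the moments of $K_L^{(4)}$ vanish through order three, and convolution with $\eta_i$ preserves this. By (3), Lemma 3.3 applies with $\varepsilon=C/L$.

*Case 2: $m=2$.* Summation by parts gives
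$$G=\sum_{j<d}\alpha_j(K_{L_j}-K_{L_{j+1}})+K_{L_d},\qquad0\le\alpha_j\le1 .$$
Each difference has mass zero, so the moments of its third derivative vanish through order three. Apply Lemma 3.3 to its defect at scale $L_j$, with $\varepsilon=C/L_j$. For the last term, use scale $L_d$ and the lemma's second alternative, which holds by (1). The corrections total at most $C\sum_{j\le d}L_j^{-1}K_{L_j}\le(C/L)K$, translated by $x_i$. ∎

### 3.4 Results: Bounding Value

Now $L\ge2$ is a large universal constant. The constants multiplying negative powers of $L$ below do not depend on $L$, and we choose $L$ to make those products at most one. Other constants may absorb $L$.

Let $\tilde V_t(s,x)$ be the optimal value of $\mathbb E\sum_{t\le j<n}R(e_j)w(T_j)$ with substitute lengths, starting from state $s$ and $T_t=x$.

A *block* of decisions ends as soon as the variances of its outcomes total at least $L^2-1$, or when the $n$ decisions run out. Its variance is at most $L^2$. A *plan* chooses each option in a block as a function of the block's earlier outcomes only. There are finitely many plans. Set $U_n=0$ and
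$$Q_t(s,p,x)=\mathbb E\Big[\sum_{t\le j<t'}R(e_j)w(T_j)+U_{t'}(s_{t'},T_{t'})\Big],\qquad U_t(s,x)=\max_pQ_t(s,p,x).$$
Here the block starts at $(t,s)$ with $T_t=x$, follows plan $p$ with substitute lengths, and ends at decision $t'$.

A policy can ignore a shift of its starting time. So Lemma 3.1 gives
$$|\tilde V_0(s_0,y)-\tilde V_0(s_0,0)|+|U_0(s_0,y)-U_0(s_0,0)|\le C(1+|y|).\tag{7}$$

**Definition 3** (The policy $\hat\pi$). *Take a fixed smooth probability density supported in $[-1,1]$, and let $\beta$ be its dilation by $L^{4/5}$. At the start of block $i$, read the true clock $T_t$ and draw an independent $\zeta_i\sim\beta$. Follow a plan maximizing $Q_t(s_t,\cdot,T_t+\zeta_i)$ until the block ends.*

This policy uses nothing about the process beyond $h$ and the $m$-moment model.

**Lemma 3.5.** *Every policy in the true process has $\bar V^\pi\le\tilde V_0(s_0,0)+C\Gamma$.*

*Proof.* Let each decision be a stage, with the chosen option included in $\mathcal G_t$. Lemma 3.4 gives probability densities $\rho_t\le2K(\cdot-X_t)$ with zero defect. Put
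$$B_t=\int\tilde V_t(s_t,A_t+y)\rho_t(y)\,dy.$$
The substitute Bellman inequality for the chosen option holds at every clock value. Integrate it against $\rho_t\ge0$ and use the zero defect:
$$B_t\ge\mathbb E\Big[R(e_t)\int w(A_t+y)\rho_t(y)\,dy+B_{t+1}\ \Big|\ \mathcal G_t\Big].$$
Take expectations and sum over $t$. By Lemma 3.1, the reward terms total at least $\bar V^\pi-C\Gamma$. By (7), $B_0\le\tilde V_0(s_0,0)+C\Gamma$. ∎

**Lemma 3.6.** $\tilde V_0(s_0,0)\le U_0(s_0,0)+C$.

*Proof.* Let $a_t$ and $b_t$ be the sums of $a(e_j)$ and $b(e_j)$ over $j<t$. From one pair of paths $Y^\pm$, build two clocks:
$$\tilde T_t=A_t+Y^+(a_t)+Y^-(b_t),\qquad T_t=A_t+Y^+(a_t+L^2)+Y^-(b_t+L^2).$$
Choose options by the optimal substitute policy, reading $\tilde T$, and draw next states with independent coins.

Whether a given string of $t$ outcomes occurs depends only on the coins and on the paths up to that string's $a_t$ and $b_t$. Later increments of the paths are therefore fresh. Hence $\tilde T$ is a substitute clock and earns $\tilde V_0(s_0,0)$. Also, $T_t-\tilde T_t$ is independent of $(e_t,\tilde T_t)$ and has the law of $T_0$, for which $\mathbb E|T_0|\le2L$. Lemma 3.1 gives
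$$\mathbb E\sum_tR(e_t)w(T_t)\ge\tilde V_0(s_0,0)-C.$$

When a block starts at decision $t$, reveal the paths up to $a_t+L^2$ and $b_t+L^2$. They determine $\tilde T$ throughout the block as a function of its outcomes, so the policy is following a plan. The increments of $T$ in the block use only unrevealed parts of the paths. Given the outcomes, they are independent substitute lengths. Backward induction over blocks now bounds the displayed expectation by $\mathbb E\,U_0(s_0,T_0)$. Apply (7). ∎

**Lemma 3.7.** *In the true process, $\bar V^{\hat\pi}\ge U_0(s_0,0)-C\Gamma$.*

*Proof.* Let the blocks be the stages, with $\zeta_i$ included in $\mathcal G_i$. Plans ignore lengths and rewards, so the requirement on stages holds. To reverse the Bellman inequality, we construct a sequence with zero defect that is nonpositive everywhere except at the noisy reading.

*Step 1: the noisy reading has a small defect.* Let $\sigma_i=\delta_{x_i+\zeta_i}+c_i$. Here $c_i$ is a cubic polynomial restricted to $[x_i-L,x_i+L]$, chosen so that $\sigma_i$ and $\delta_{x_i}$ have the same moments through order three. Rescaling these four linear equations to $[-1,1]$ shows that
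$$|c_i|\le CL^{-1/5}g_{L,11/2}(\cdot-x_i).$$

Consider a block other than the last, so that $L^2-1\le v_i\le L^2$. Translate $x_i$ to $0$. The defect of $\sigma_i$ is
$$(\delta_{\zeta_i}-\beta)*\nu_i\;+\;\beta^{(m+1)}*\eta_i\;+\;\big(c_i*\nu_i-\mathbb E[c_{i+1}\mid\mathcal F_i]\big).$$
Each term is at most $CL^{-1/5}g_{L,11/2}$ in absolute value:

- For the first, use (4) with $j=1$ and shifts of size at most $2L^{4/5}$.
- For the second, use $|\beta^{(m+1)}|\le CL^{-11/5}g_{L,11/2}$, Lemma 3.2 and (3).
- For the third, use (2) and (3).

Through order three, this defect has the moments of $\nu_i-\mu_i$. So does the defect $K_L^{(m+1)}*\eta_i$ of $K_L(\cdot-x_i)$: the only moment that can be nonzero is the third when $m=2$, and it equals $-6\int d\eta_i$ for both. The latter defect is at most $CL^{-1}g_{L,11/2}$ in absolute value.

Thus Lemma 3.3 applies, with $\varepsilon=CL^{-1/5}$, to the defect of $\sigma_i-K_L(\cdot-x_i)$. We take $f_i=0$ from the last block on.

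*Step 2: reverse the inequality.* Write
$$2\sigma_i-K=2(\sigma_i-K_L)+2K_L-K,$$
with the kernels centered at $x_i$. Correct the first term by Step 1 and the other two by Lemma 3.4. The corrections and $2c_i$ have mass zero, and together are at most $CL^{-1/5}K(\cdot-x_i)$ in absolute value. We obtain
$$\rho_i=2\delta_{x_i+\zeta_i}-\rho_i^-,$$
where $\rho_i^-\le2K(\cdot-x_i)$ is a probability density. This sequence has zero defect in every block but the last.

Suppose block $i$ starts at decision $t$ and follows plan $p$. The gap
$$U_t(s_t,A_t+y)-Q_t(s_t,p,A_t+y)$$
is nonnegative and vanishes at $y=x_i+\zeta_i$. Its integral against $\rho_i$ is therefore at most zero.

A plan's outcomes have the same law in the true and substitute processes. We can thus expand $Q$ and telescope over blocks. The last defect does not matter, because $U_n=0$. The result is
$$\mathbb E\int U_0(s_0,y)\,\rho_0(dy)\le\mathbb E\sum_tR(e_t)\int w\,d\lambda_t.\tag{8}$$
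For $t$ in block $i$, the measure $\lambda_t$ is $\rho_i$, convolved with the laws $\nu_e$ of the block's earlier outcomes and shifted by $A_t$.

*Step 3: return to the true clock.* For $t$ in block $i$, put $\hat T_t=A_t+x_i$. Given $\mathcal F_i$, the difference $T_t-\hat T_t$ is centered and has variance at most $L^2$. It lies in $[-2L,2L]$ with probability at least $3/4$. Since $T$ is $C$-spread, so is $\hat T$.

Apply Lemma 3.1(b) to $\hat T$ twice: once with $\lambda_t$, and once with the law of $T_t$ given $\mathcal F_i$. By Chebyshev's inequality, both applications can use
$$\Lambda(r)=C\min\{1,L^2/r^2\}+2\int_{|y|\ge r/2}K.$$
So the right side of (8) is at most $\bar V^{\hat\pi}+C\Gamma$. By (7), the left side is at least $U_0(s_0,0)-C\Gamma$. ∎

**Theorem 3.8.** *For $1\le h\le H$, in the original units,*
$$\mathrm{Loss}_1\le C\sqrt{hH},\qquad\mathrm{Loss}_2\le Ch\log(2H/h),\qquad\mathrm{Loss}_m\le Ch\quad(m\ge3).$$

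*Proof.* For $m=2,3$, chain Lemmas 3.5–3.7 and multiply by $h$. Further moments can be ignored.

For $m=1$, maximize $\mathbb E\sum_tR(e_t)w(A_t)$ by dynamic programming on $(t,s_t,A_t)$. Let $X^*=\max_t|X_t|$. For every policy, this objective differs from $\bar V^\pi$ by at most
$$\sup_\theta\mathbb E\sum_t\kappa(e_t)\mathbf 1\{|A_t-\theta|\le X^*\}\le2\,\mathbb EX^*+1\le C\sqrt{\bar H},$$
by (1) and Doob's inequality. ∎

The three-moment bound also holds for any summable nonincreasing $w$ with values in $[0,1]$. Truncate $w$ where its remaining sum falls below $h$.

### 3.5 Results: Lower Bounds

We return to the original units. The main task is to make an unknown third moment cost a constant at each of logarithmically many time scales.

Let $\xi$ equal $-1$ with probability $2/3$, and $2$ with probability $1/3$. Then $\xi$ and $-\xi$ have the same mean and variance. Write $P_\pm F(x)=\mathbb EF(x\pm\xi)$. A *path* is a sequence $z_0=0,z_1,\dots$ with increments in $\{-1,2\}$.

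**Lemma 3.9.** *There is a universal integer $N\ge2$ with the following property. Let $J\ge1$ and $n=N^J$. Every path can be assigned functions $F_0,\dots,F_{2n}$ on $\mathbb R$, with $F_0=F_{2n}=0$ and $F_{t+1}$ determined by $z_0,\dots,z_t$, so that $\psi_t=P_-F_{t+1}-F_t$ satisfies:*

*(a) for every path and every $x$, $\ |\psi_t(z_t)|\le C$ and $|\psi_t(x)-\psi_t(z_t)|\le C|x-z_t|/n$;*

*(b) if the increments are independent copies of $\xi$, then $\mathbb E\sum_{t<2n}\psi_t(z_t)\ge3J/8$.*

*Proof.* Let $q\ge32$ be a large fixed integer, $N=q^2$, and $\omega_j=q^{-j}$. The characteristic function $\chi$ of $\xi$ satisfies
$$\log\chi(\omega)=-\omega^2-\mathrm i\omega^3/3+O(\omega^4).$$
In particular, $|\chi(\omega_j)|^{-t}\le3$ for $t\le N^j$.

*Waves.* A *wave* of level $j$ and real coefficient $b$, born at time $t_0$, is
$$W_t(x)=\frac b{\omega_j}\operatorname{Im}\big[e^{\mathrm i\omega_j(x-z_{t_0})}\chi(\omega_j)^{-(t-t_0)}\big].$$
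It dies at a time $t_1\le t_0+N^j$ fixed at birth. It satisfies $P_+W_{t+1}=W_t$, and during its life $|W_t^{(r)}|\le3|b|\omega_j^{r-1}$. Its *slope* $W_t'(z_t)$ starts at $b$, and is a martingale for the random path in (b).

*Routines.* For $1\le a\le j\le J$, an $(a,j)$-routine lasts $N^j$ steps. At its end, its own waves die, and it outputs the sum of their slopes.

- An $(a,a)$-routine creates two waves at its start. One has level $a$ and coefficient $1$. The other has level $a+1$ and coefficient $-1$.
- For $k=j-a\ge1$, an $(a,j)$-routine divides its time into $N$ slots and runs an $(a,j-1)$-routine in each. When one ends with output $b$, it creates its own wave of level $j$ and coefficient $b$. Once the absolute outputs total more than $\Theta_k=3q(16q)^k$, it skips the remaining slots.

At equal times, inner routines end first. For every $a\le J$, start one $(a,J)$-routine at each time $0,\dots,n-1$, and give every wave inside it the weight $N^a/n^2$. Let $F_t$ be the weighted sum of $W_t$ over the waves with $t_0<t\le t_1$.

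*Proof of (a).* Let $S_k$ bound the total absolute coefficient of an $(a,a+k)$-routine's own waves. We may take $S_0=2$ and $S_k=\Theta_k+3S_{k-1}$. By induction,
$$S_k\le2\Theta_k\le C2^{-k}N^k.$$
Split $\psi_t=(P_+F_{t+1}-F_t)+(P_--P_+)F_{t+1}$.

The first part is the weighted sum of the waves born at $t$, minus those that die at $t$. Group them into events. The start of an $(a,a)$-routine is an event of level $a$. The end of an $(a,j)$-routine, together with the birth it triggers if $j<J$, is an event of level $j$.

For each $a$, at most $2n/N^j$ events of level $j$ occur at time $t$. Their weighted absolute coefficients therefore total at most
$$C\sum_{a\le j}\frac{N^a}{n^2}\cdot\frac n{N^j}\,S_{j-a}\le\frac Cn .$$
Every event has zero net slope at $z_t$, except for the ends at level $J$. With $y=x-z_t$, the first part thus changes between $z_t$ and $x$ by at most
$$\frac Cn\Big(|y|+\sum_j\min\{\omega_jy^2,\,1/\omega_j\}\Big)\le\frac{C|y|}n .$$
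Its absolute value is at most $Cq^J/n\le C$.

For the second part, the waves owned by running routines of level $j$ have weighted absolute coefficients totaling at most $CN^j/n$. The operator $P_--P_+$ multiplies the amplitude at frequency $\omega$ by $O(\omega^3)$. So this part has Lipschitz constant at most $C\sum_j\omega_j/n\le C/n$, and absolute value at most $CJ/n\le C$.

*Proof of (b).* Outputs have mean zero given the routine's start. This follows by induction, because slopes are martingales and the two initial coefficients cancel.

Let $B_k$ be the $L^2$ norm of an $(a,a+k)$-routine's output, so $B_0\le6$. For $j=a+k>a$, measure time from the routine's start. Let slot $l$ end at $t_l$ with output $b_l$, taken to be zero if the slot is skipped. The routine's output is at most $3|\sum_lc_l|$ in absolute value, where
$$c_l=b_l\,e^{-\mathrm i\omega_jz_{t_l}}\chi(\omega_j)^{t_l}.$$
Given the start of its slot, $b_l$ is centered. By Cauchy–Schwarz, the conditional mean of $c_l$ has modulus at most
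$$B_{k-1}\,\omega_j\sqrt{2N^{j-1}}=\sqrt2B_{k-1}/q.$$
The centered parts of the $c_l$ are orthogonal. Hence $B_k\le3(1+\sqrt2)qB_{k-1}$, and $B_k\le6(8q)^k$.

By Markov's inequality, the routine skips a slot with probability at most $NB_{k-1}/\Theta_k\le2^{-k}/4$. Summing over $k$, each potential $(a,a)$-routine is run with probability at least $3/4$.

Telescoping gives
$$\mathbb E\sum_t\psi_t(z_t)=\mathbb E\sum_t(P_--P_+)F_{t+1}(z_t).$$
Given its birth, a wave of level $j$ contributes $b(t_1-t_0)\gamma_j$ in expectation, before weighting, where
$$\gamma_j=\omega_j^{-1}\operatorname{Im}\big[\overline{\chi(\omega_j)}/\chi(\omega_j)-1\big]=\tfrac23\omega_j^2+O(\omega_j^3).$$
Waves whose coefficients are outputs contribute zero, since each slot has fixed times and a centered output. An $(a,a)$-routine contributes $N^a(\gamma_a-\gamma_{a+1})\ge1/2$, for $q$ large. There are $n^2/N^a$ potential such routines, each of weight $N^a/n^2$. So every $a$ contributes at least $3/8$. ∎

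**Theorem 3.10.** *For $5\le h\le H$,*
$$\mathrm{Loss}_1\ge c\sqrt{hH},\qquad\mathrm{Loss}_2\ge ch\log(2H/h),\qquad\mathrm{Loss}_m\ge ch\quad(\text{all }m).$$
*Each bound holds with a deadline, $w(u)=\mathbf 1\{u<D\}$ for some $D\le H$.*

*Proof.* It suffices to find two processes with the same model whose optimal values differ by the stated order. To see this, let the first decision commit the agent to one of two copies of the model, and hide which copy has the larger value. For one of the two arrangements, any given policy loses at least half the difference.

Repeating every primitive step $g=\lfloor h/5\rfloor$ times multiplies values by $g$. We may therefore work with lengths at most $5$ and horizon $H'=\lfloor H/g\rfloor$.

*Case 1: any $m$.* A single option of length $2$ pays $(1,0)$ in one process and $(0,1)$ in the other. With deadline $1$, the values differ by $1$.

*Case 2: $m=1$.* Let $n=\lfloor H'/3\rfloor$, with deadline $3n$. The agent runs $n$ zero-reward options and then earns $1$ per step. If all $n$ lengths are $3$, the value is zero. If they are uniform on $\{1,5\}$, the value is $\mathbb E(3n-T_n)_+\ge c\sqrt n$.

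*Case 3: $m=2$.* Case 1 suffices when $H'<21N$. Otherwise take the largest $n=N^J$ with $21n\le H'$, and deadline $21n$.

There are $2n$ rounds, in which the agent reports a path that the state records. Put $p_t=1-t/(4n)$, and let $\alpha>0$ be a small constant. Round $t\ge0$ proceeds as follows.

1. By its choice of a one-step option, the agent reports $z_t$ and receives $\alpha\psi_t(z_t)/p_t$. This lies in $[-1,1]$ by Lemma 3.9(a).
2. With probability $1/(4np_t)$, a permanent audit begins. Using one-step options, it idles for $13n-(4t+1+z_t)$ steps, pays $+1$ for $8n$ steps, and pays $-1$ per step afterwards.
3. Otherwise a zero-reward option leads to the next round, or to a zero-reward sink after the last round. Its length is $3+\xi$ in process $M_+$ and $3-\xi$ in process $M_-$.

The two processes have the same two-moment model. Round $t$ is reached with probability $p_t$, and its audit occurs with overall probability $1/(4n)$.

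Let $X_t$ be the sum of the first $t$ length fluctuations. The audit in round $t$ starts at time $4t+1+X_t$, so its payments start at time $13n+X_t-z_t$. Since $|X_t-z_t|\le8n$, it earns exactly $8n-|X_t-z_t|$ before the deadline. Thus
$$V^\pi=4n+\mathbb E\sum_{t<2n}\Big[\alpha\psi_t(z_t)-\frac{|X_t-z_t|}{4n}\Big],$$
where the expectation follows the policy with audits suppressed.

In $M_-$, Lemma 3.9(a) bounds the bracket by $\alpha\psi_t(X_t)$, for $\alpha$ small. Since $F_{t+1}$ is fixed before the next fluctuation,
$$\mathbb E\psi_t(X_t)=\mathbb EF_{t+1}(X_{t+1})-\mathbb EF_t(X_t).$$
The sum telescopes to zero, so $V^*\le4n$.

In $M_+$, the agent can report $z_t=X_t$. By Lemma 3.9(b), $V^*\ge4n+3\alpha J/8$. Finally, $J\ge c\log(2H/h)$. ∎

Theorems 3.8 and 3.10 together give the table in Section 1.

## 4 Taxi Example

A taxi works a shift of $H$ steps. Each trip takes at most $h$ steps, and the meter gains or loses at most one unit per step. The dispatcher knows where trips end and what they pay on average. Given also the mean, variance and skew of each trip's length, $\hat\pi$ earns within $Ch$ of the optimum, however long the shift and however large the city. It checks the clock at most $1+\sum_t\operatorname{Var}(k\mid e_t)/h^2$ times, so low-variance options, as assumed in [1], need few checks.

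The results have the following limits.

- The guarantee is additive in the per-step reward scale. It is not informative for a single unit prize for arriving on time.
- The model is assumed exact. We have not optimized constants or bounded the planner's running time.
- The lower bounds use deadlines and do not claim the same losses under geometric discounting.
- The two-moment example has exponentially many states.

## References

[1] John Winder and David Abel. Brainstorm: Abstraction, hierarchies, and horizons. Notes, 2018.

Source of the question, and of describing an option's length by its mean and a variance bound.

[2] Doina Precup and Richard S. Sutton. Multi-time models for temporally abstract planning. In *Advances in Neural Information Processing Systems*, pages 1050–1056, 1998.

[3] Richard S. Sutton, Doina Precup, and Satinder Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112:181–211, 1999.

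[4] David Abel, John Winder, Marie desJardins, and Michael Littman. The expected-length model of options. In *IJCAI*, pages 1951–1958, 2019.

Value bounds for the one-moment model in stochastic shortest path problems.

[5] Arthur Flajolet, Sébastien Blandin, and Patrick Jaillet. Robust adaptive routing under uncertainty. arXiv:1408.3374.

[6] Anton Braverman, Itai Gurvich, and Junfei Huang. On the Taylor expansion of value functions. arXiv:1804.05011.

[7] Amy B. Z. Zhang and Itai Gurvich. A low-rank approximation for MDPs via moment coupling. arXiv:2009.08966.

[8] N. V. Krylov. On Shige Peng's central limit theorem. *Stochastic Processes and their Applications*, 130(3):1426–1434, 2020.

Lemma 3.5 follows this argument, with a corrected random density in place of a fixed mollifier.

[9] Aurya Javeed and Johannes Milz. Sampling error in time-discretized stochastic optimal control. arXiv:2611.31632, 2026.

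Remark 3.5 treats higher matching moments, for more general dynamics.

[10] Yongsheng Song. A Berry–Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem. arXiv:2610.15419, 2026.

Our logarithmic lower bound uses additional state, so it does not address sharpness in that setting.

[11] N. V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability*, 4, 1999.
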